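\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large\textbf{A Short Proof of the Oracle Property of BRIDGE and
Adaptive LASSO in High-dimensional Linear IV}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main result of \citet{K25}:
two-stage BRIDGE and adaptive LASSO select the true model and are
asymptotically equivalent to the estimator that knows it. The proof compares
the objective at its minimizer with its value at the oracle fit. It needs no
peeling and no preliminary rate for the penalized estimator, and one
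deterministic lemma serves BRIDGE, marginal BRIDGE and adaptive LASSO. Two
details of the 2025 statements, the variance formula and the rate condition for
marginal screening, are false as printed. I give counterexamples and prove
corrected statements. The same argument yields the two main BRIDGE theorems of
the December 2026 revision of that paper, under weaker rate conditions.
\end{abstract}

\section{Introduction}

When a linear model $Y=X\beta_0+u$ has many endogenous covariates and many
instruments, a natural estimator replaces $X$ by first stage fitted values
$\hat D$ and minimizes
\[
L_n(b)=\tfrac12\norm{Y-\hat Db}^2+\lambda\sum_{j=1}^p w_j|b_j|^\gamma .
\]
BRIDGE takes $w_j=1$ and $0<\gamma<1$ \citep{KF}. Adaptive LASSO takes
$\gamma=1$ and estimated weights \citep{Zou}. The question is whether the
minimizer behaves like least squares on the relevant columns of $\hat D$ alone.

\textbf{Related literature:} For exogenous covariates the answer is due to
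\citet{HHM} and \citet{HMZ}. Penalized two-stage estimators are studied by
\citet{Lin} and \citet{Gold}, among others. \citet{K25} adapts the argument of
\citet{HHM} to fitted covariates. Her central result, Theorem 1.2, is reached in
four steps: consistency, a sharper rate by peeling, a local comparison that
removes the irrelevant coefficients, and an expansion of the first order
conditions. Marginal BRIDGE and adaptive LASSO have separate arguments.

The revision, \citet{K26}, changes the statements. It strengthens the screening
rate and pools the selected instruments to obtain the usual 2SLS variance. It
also points out that without pooling the variance contains first stage terms, an
effect familiar from \citet{Pagan}. The need for both corrections below is
therefore already visible there. My comparison with the revision is confined to
its Theorems 2.1 and 2.2, and does not extend to its appendix or its adaptive
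LASSO conditions.

The tools I use have precedents. \citet{KCO} compare the SCAD objective with its
value at the oracle fit, and \citet{ZZ} study global minimizers for general
concave penalties. \citet{CXY} use optimality conditions to exclude small
nonzero BRIDGE coefficients. The convex case of Lemma~\ref{lem:main} is the
standard subgradient check, as in \citet{ZY}. The induction in
Lemma~\ref{lem:overlap} is modeled on the sunflower argument of \citet{ER}.

\textbf{Contribution:} I center the objective at the oracle fit instead of at
$\beta_0$. The oracle residual is orthogonal to the relevant columns, and on the
other columns the penalty absorbs the noise. One inequality then places every
global minimizer within $o_p(n^{-1/2})$ of the oracle, and one derivative makes
the zeros exact. The whole proof of the main result, Theorem~\ref{thm:main}, is
Lemma~\ref{lem:main} and the paragraph of norm bounds after it. The rest of the
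appendix computes the correct limit law and treats $p>n$.

\textbf{Structure:} Section 2 sets up the model and the first stage. Sections 3
to 5 state the results for the three estimators. Section 6 works out the two
counterexamples, and Section 7 concludes. Proofs are in the appendix.

\section{Notation \& Setup}

Stacking the $n$ observations, the model is
\[
X=Z\alpha+V,\qquad Y=X\beta_0+u,
\]
where $Z$ is nonrandom and $X$ has $p$ columns. Put $D=Z\alpha$,
$\hat D=Z\hat\alpha$, $\Delta=\hat D-D$ and $\varepsilon=u+V\beta_0$. The $j$th
columns of $D,\hat D,\Delta,V$ are $d_j,\hat d_j,\Delta_j,v_j$. A set used as a
subscript selects columns or coordinates.

Let $S$ be the support of $\beta_0$, $k=|S|\ge1$, $m=p-k$ and
$\Sigma=D_S'D_S/n$. Let $U_j\ne\emptyset$ be the set of instruments relevant to
covariate $j$, and put $s=\max_j|U_j|$, $U=\bigcup_{j\in S}U_j$ and $q=|U|$.
Write $P_j$ and $P$ for the projections onto the column spaces of $Z_{U_j}$ and
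$Z_U$.

Norms are Euclidean or spectral, $\norm\cdot_F$ is the Frobenius norm, and
$M^+=(M'M)^{-1}M'$. Positive constants $c,C$ do not depend on $n$ or $j$ and may
change from line to line. A matrix is \emph{well conditioned} if the eigenvalues
of $M'M$ lie in $[c,C]$. The abbreviation w.h.p.\ means with probability tending
to one. Each penalized estimator is any global minimizer of its objective.

The oracle $\beta^o$ equals $\hat D_S^+Y$ on $S$ and zero elsewhere. An
estimator has the \emph{oracle property} if
\begin{equation}\label{eq:O}
\Pr(\sgn\hat\beta=\sgn\beta_0)\to1
\quad\text{and}\quad
\sqrt n\,\norm{\hat\beta-\beta^o}\xrightarrow{p}0 .
\end{equation}
Such an estimator is model selection consistent and inherits the limit law of
the oracle.

\subsection*{1st Stage}

Conditions A.1 and A.2 hold throughout. The other two are used only where named.

\subsubsection*{Assumptions}
\begin{enumerate}
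\item[\textbf{A.1}] The rows of $(u,V)$ are i.i.d.\ with mean zero and entry
variances at most $C$. Also $\sigma_u^2:=\Var u_1\ge c$ and
$\sigma_n^2:=\max(1,\Var\varepsilon_1)\le Ck$.
\item[\textbf{A.2}] $c\le|\beta_{0j}|\le C$ for $j\in S$.
\item[\textbf{A.3}] $\norm{Z_U}^2\le Cn$, each $Z_{U_j}/\sqrt n$ is well
conditioned, and the nonzero entries of $\alpha$ have absolute value in $[c,C]$.
\item[\textbf{A.4}] (a) W.h.p.\ $\hat\alpha$ and $\alpha$ have the same zeros.
(b) The vectors $R_j=\Delta_j-P_jv_j$ satisfy $\max_j\norm{R_j}=O_p(1)$ and
$\norm{\sum_j\beta_{0j}R_j}=o_p(1)$.
\end{enumerate}

A.1--A.3 are contained in the conditions of \citet{K25}, where all variances,
including that of $\varepsilon_1$, are treated as constants. A.4 gives a precise
form, joint over the $p$ equations, to her verbal requirement that the first
stage be selection consistent and oracle efficient. Least squares after
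consistent selection has $R_j=0$ for all $j$ w.h.p.

Since $\E\norm{P_jv_j}^2\le Cs$, A.4 implies
\begin{equation}\label{eq:F1}
\norm\Delta_F^2=O_p(ps).
\end{equation}
This is also the bound she draws from the verbal requirement. The main theorem
uses nothing else about the first stage, so it does not depend on my formulation
of A.4.

\section{BRIDGE for $p<n$}

Let $\hat\beta$ minimize $L_n$ with $w_j=1$ and $0<\gamma<1$.

\subsubsection*{Assumptions}
\begin{enumerate}
\item[\textbf{B.1}] $D/\sqrt n$ is well conditioned.
\item[\textbf{B.2}] (a) $\lambda\sqrt{k/n}\to0$. (b) $p^2s/n\to0$.
(c) $\lambda n^{-\gamma/2}(pks)^{-(2-\gamma)/2}\to\infty$.
\item[\textbf{B.3}] The entries of $Z$ are bounded, the variables
$\varepsilon_1^2/\sigma_n^2$ are uniformly integrable, and
$k\max_{j\in S}\E[v_{1j}^2\mathbf 1\{v_{1j}^2>tn/k\}]\to0$ for every $t>0$.
\end{enumerate}

B.1 and B.2 are conditions (B.2) and (B.3a,c,f) of \citet{K25}. B.3 serves only
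to verify Lindeberg's condition. Its two tail requirements are not listed there,
although her Lindeberg step uses the first. Both are automatic if $S$ and the
error law do not change with $n$. The second also follows from bounded fourth
moments and $k^2/n\to0$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:F1}, B.1 and B.2, $\hat\beta$ has the oracle property. More
precisely, $\sqrt n\norm{\hat\beta-\beta^o}=O_p(\lambda\sqrt{k/n})$.
\end{theorem}

This gives part (i) of her Theorem 1.2 and the oracle efficiency asserted in
part (ii). Part (ii) also identifies the asymptotic variance as
$\Var(\varepsilon_1)\,\delta'\Sigma^{-1}\delta$ (the inverse is missing in the
statement but present in the proof). Section 6 shows that this is wrong. The
correct law is as follows.

\begin{theorem}\label{thm:law}
Let $D_S/\sqrt n$ be well conditioned. For a nonrandom unit vector
$\delta\in\mathbb R^k$, put $a=n^{-1/2}D_S\Sigma^{-1}\delta$ and
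$G=\sqrt n\,\delta'(\beta^o_S-\beta_{0S})$.
\begin{enumerate}
\item[(i)] Under A.3, A.4 and $k^2/n\to0$,
\[
G=W+o_p(\sigma_n),\qquad W=a'\varepsilon-\sum_{j\in S}\beta_{0j}\,a'P_jv_j .
\]
If also B.3 holds and $\Var W\ge c\sigma_n^2$, then
$G/\sqrt{\Var W}\xrightarrow{d}N(0,1)$.
\item[(ii)] If instead $\hat D_S=PX_S$ (pooled instruments) and $kq^2/n\to0$,
then $G=a'u+o_p(1)$. If also $u_1^2$ is uniformly integrable and the largest row
norm of $D_S$ is $o(\sqrt n)$, then
$G/(\sigma_u^2\,\delta'\Sigma^{-1}\delta)^{1/2}\xrightarrow{d}N(0,1)$.
\end{enumerate}
The remainders are uniform in $\delta$, and $\beta^o$ may be replaced by any
estimator satisfying \eqref{eq:O}.
\end{theorem}

The sum in $W$ is the term missing from the 2025 statement. The lower bound on
$\Var W$ holds, for example, if $\sigma_n$ is bounded and the residual variance
of $u_1$ regressed on $(v_{1j})_{j\in S}$ is at least $c$.

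The convergence rate is no longer a step in the proof, but it is easy to
recover.

\begin{proposition}\label{prop:rate}
Under A.3, A.4, B.1 and B.2(a,b),
$\norm{\hat\beta-\beta_0}=O_p(\sigma_n\sqrt{p/n})$.
\end{proposition}

For bounded $\sigma_n$ this implies both rates in her Theorem 1.1.

\section{BRIDGE for $p>n$}

The procedure analyzed in both versions of her paper is that of \citet{HHM}.
First, covariate $j$ is kept if the minimizer of
$\frac12\norm{Y-\hat d_jb}^2+\lambda|b|^\gamma$ is nonzero. Then BRIDGE is run
on the kept covariates with a new parameter $\lambda^*\ge0$. Put
\[
\tau=(\lambda n^{-\gamma/2})^{1/(2-\gamma)},\qquad
\nu=\sqrt k+\norm{D\beta_0}/\sqrt n .
\]

\subsubsection*{Assumptions}
\begin{enumerate}
\item[\textbf{C.1}] Every linear combination of $(u_1,v_{11},\dots,v_{1p})$ with
a unit coefficient vector has sub-Gaussian norm at most $C$.
\item[\textbf{C.2}] (a) $cn\le\norm{d_j}^2\le Cn$ for all $j$.
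(b) $|d_j'd_l|\le C\sqrt n$ for $j\notin S$, $l\in S$.
(c) $|d_j'D\beta_0|\ge cn$ for $j\in S$.
\item[\textbf{C.3}] $\max_j\norm{\Delta_j}^2=O_p(s+\log p)$.
\item[\textbf{C.4}] $\lambda/n\to0$ and $k+\nu\sqrt{s+\log p}=o(\tau)$.
\end{enumerate}

C.2(b,c) is partial orthogonality. C.2(a) is used in the 2025 proof and follows
from the assumptions of the revision. C.3 follows from A.4 and C.1, by
\eqref{eq:max} below.

\begin{theorem}\label{thm:screen}
Under C.1--C.4, the set of kept covariates equals $S$ w.h.p.
\end{theorem}

\begin{theorem}\label{thm:refit}
Assume C.1--C.4, that $D_S/\sqrt n$ is well conditioned, and that
$\lambda^*\sqrt{k/n}\to0$. Suppose the second step uses either
\begin{enumerate}
\item[(i)] the original fitted values, and A.3 and A.4 hold; or
\item[(ii)] least squares fits on the union of the instruments selected for the
kept covariates, and A.4(a) and $kq^2/n\to0$ hold.
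\end{enumerate}
Then the resulting estimator has the oracle property, relative to the oracle in
the corresponding part of Theorem~\ref{thm:law}.
\end{theorem}

By C.2(a), $\nu=O(k)$. Hence Theorems~\ref{thm:screen}, \ref{thm:refit}(ii) and
\ref{thm:law}(ii) contain Theorems 2.1 and 2.2 of \citet{K26}, which assume
$k^2(s+\log p)=o(\tau^2)$ and $k^2q^2/n\to0$. When $D_S/\sqrt n$ is well
conditioned, $\nu=O(\sqrt k)$, and I need only $k^2+k(s+\log p)=o(\tau^2)$ and
$kq^2/n\to0$. For bounded $k$ and $s$, C.4 is the 2025 rate condition. For
growing $k$ that condition is insufficient, as Section 6 shows.

\section{Adaptive LASSO for $p>n$}

Now let $\hat\beta$ minimize $L_n$ with $\gamma=1$ and
$w_j=1/|\tilde\beta_j|$, where $\tilde\beta$ is an initial estimator. An
infinite weight removes the covariate. Take $m\ge2$.

\subsubsection*{Assumptions}
\begin{enumerate}
\item[\textbf{D.1}] C.1 holds, and $\Pr(|\varepsilon_1|>x)\le Ce^{-cx^\omega}$
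for a fixed $\omega\in[1,2]$ and all $x>0$.
\item[\textbf{D.2}] $\max_{j\in S}w_j=O_p(1)$ and
$\max_{j\notin S}|\tilde\beta_j|=O_p(1/\rho_n)$.
\item[\textbf{D.3}] $D_S/\sqrt n$ is well conditioned and $\norm{d_j}^2\le Cn$
for all $j$.
\item[\textbf{D.4}] Each of $k^2/n$, $(\log m)/n$, $\lambda\sqrt{k/n}$,
$\sqrt k/\rho_n$ and $\sqrt n(\log m)^{1/\omega}/(\lambda\rho_n)$ tends to zero.
\end{enumerate}

These follow from (D.1)--(D.5) of \citet{K25}. Her conditions also require
$p^2ks/n\to0$ and an invertible $D'D$, and so exclude $p>n$. The conditions
above allow it.

\begin{theorem}\label{thm:al}
Under A.3, A.4 and D.1--D.4, $\hat\beta$ has the oracle property.
\end{theorem}

With Theorem~\ref{thm:law}(i), this gives her Theorem 3.2 and the corrected form
of her Theorem 3.3.

\section{Computation}

Both examples can be computed by hand. In each, the first stage is least squares
on the relevant instruments, so A.4 holds with $R_j=0$.

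\subsubsection*{The Variance}

Take three orthogonal, centered instruments $z_1,z_2,z_3$ with entries $\pm1$.
Let $X_j=z_j+v_j$ and $\beta_0=(1,0,0)'$. Let the four errors be jointly normal
with variances $1$ and correlations $1/2$. Then $\Sigma=1$ and
$\Var\varepsilon_1=3$. With $\lambda=\lambda^*=n^{(1+\gamma)/4}$ for BRIDGE, and
$\lambda=n^{1/4}$, $\tilde\beta=\hat D^+Y$ for adaptive LASSO, all assumptions
of \citet{K25} hold. Her Theorems 1.2, 2.2 and 3.3 give the limit $N(0,3)$. But
\[
\sqrt n(\beta_1^o-1)=\frac{z_1'u/\sqrt n}{z_1'X_1/n}\xrightarrow{d}N(0,1),
\]
and by \eqref{eq:O} the three penalized estimators have this limit too.

No other reading of first stage efficiency rescues the printed expansion.
Whenever $\hat d_1=\hat\alpha_{11}z_1$ with $\hat\alpha_{11}$ root-$n$
consistent,
\[
\sqrt n(\beta_1^o-1)=z_1'\varepsilon/\sqrt n-\sqrt n(\hat\alpha_{11}-1)+o_p(1).
\]
The printed expansion drops the second term, which has a nondegenerate limit for
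an oracle efficient first stage.

\subsubsection*{The Screening Rate}

The 2025 version assumes $\lambda/n\to0$ and $\log m=o(\tau^2)$, and its proof
uses $k=o(\tau)$. All three hold for
\[
m=n,\qquad k=\lfloor(\log n)^{1/2}\rfloor,\qquad \tau=(\log n)^{3/5}.
\]
Let $f_1,\dots,f_{k+2}$ be orthogonal centered vectors of norm $\sqrt n$, and
$\bar f=k^{-1/2}\sum_{l\le k}f_l$. The instruments are $f_1,\dots,f_k$,
$z_1=(f_{k+1}+\bar f)/\sqrt2$ and $z_2=(f_{k+2}-\bar f)/\sqrt2$. Put $d_l=f_l$
and $\beta_{0l}=1$ for $l\le k$, and $d_j=z_1+z_2$ for the $m$ irrelevant
covariates. Let all errors be independent $N(0,1)$. Then C.1--C.3 hold, with
exact orthogonality in C.2(b).

Given $Y$, the variables $\hat d_j'Y/\sqrt n$, $j\notin S$, are i.i.d.\ normal
with variance
\[
\norm{P_jY}^2/n\ge(z_1'Y/n)^2=(1+o_p(1))\,k/2 .
\]
So w.h.p.\ one of them exceeds $c\sqrt{k\log n}\gg\tau$ in absolute value. By
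\eqref{eq:threshold} below, an irrelevant covariate is kept w.h.p., contrary to
Theorem 2.1 of \citet{K25}.

\section{Conclusion}

Selection and oracle efficiency for all three estimators follow from one
deterministic comparison with the oracle fit. The comparison holds for each
realization of the data, so dependence between the fitted covariates and the
errors does not affect it. That dependence does affect the law of the oracle
itself, and the first stage term must be kept when standard errors are computed.

\section*{Appendix}

The first lemma is deterministic. In it, $A$ is any matrix with columns $A_j$,
$S$ is any set of column indices, and empty sums and maxima are zero.

\begin{lemma}\label{lem:main}
Let $F(x)=\frac12\norm{Y-Ax}^2+\sum_j\mu_j|x_j|^\gamma$ with $0<\gamma\le1$ and
$\mu_j\ge0$. Let $0<\kappa\le K$, and assume one of the following:
\begin{enumerate}
\item[(a)] the eigenvalues of $A'A$ lie in $[\kappa,K]$;
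\item[(b)] $\gamma=1$, the eigenvalues of $A_S'A_S$ lie in $[\kappa,K]$, and all
$\norm{A_j}^2\le K$.
\end{enumerate}
Let $\theta$ be the least squares vector supported on $S$, and suppose
$\theta_j\ne0$ for $j\in S$. Put $e=Y-A\theta$ and
\[
\eta^2=\sum_{j\in S}\mu_j^2|\theta_j|^{2\gamma-2},\qquad
g=\max_{j\notin S}|A_j'e|,\qquad T=\frac{4(g+\eta)}\kappa .
\]
If $\gamma\mu_j>KT^{2-\gamma}$ for all $j\notin S$, then every global minimizer
$x$ of $F$ vanishes off $S$ and satisfies $\norm{x-\theta}\le4\eta/\kappa$.
\end{lemma}

\begin{proof}
(a) Put $h=x-\theta$. Since $1-t^\gamma\le|1-t|$ for $t\ge0$,
\begin{equation}\label{eq:chord}
|\theta_j|^\gamma-|x_j|^\gamma\le|\theta_j|^{\gamma-1}|h_j|\qquad(j\in S).
\end{equation}
For $j\notin S$ we have $g|h_j|\le\frac\kappa4h_j^2+\mu_j|h_j|^\gamma$. The
first term suffices if $|h_j|\ge T$. Otherwise the second does, because
$g|h_j|^{1-\gamma}\le KT^{2-\gamma}\le\mu_j$. As $A_S'e=0$,
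\[
0\ge F(x)-F(\theta)
\ge\frac\kappa2\norm h^2-\eta\norm h
+\sum_{j\notin S}\bigl(\mu_j|h_j|^\gamma-g|h_j|\bigr)
\ge\frac\kappa4\norm h^2-\eta\norm h .
\]
Thus $\norm h\le4\eta/\kappa\le T$. If $x_j=h_j\ne0$ for some $j\notin S$, then
$\partial F/\partial x_j=0$ gives
\[
\gamma\mu_j=|h_j|^{1-\gamma}\,|A_j'(e-Ah)|
\le T^{1-\gamma}(g+K\norm h)\le KT^{2-\gamma},
\]
a contradiction.

(b) Let $x$ minimize $F$ among vectors supported on $S$. Part (a), applied to
$A_S$, gives $\norm{x-\theta}\le4\eta/\kappa$. So $|A_j'(Y-Ax)|\le KT<\mu_j$ for
$j\notin S$. With the subgradient conditions on $S$, this gives
$F(x+t)-F(x)\ge\frac12\norm{At}^2+\sum_{j\notin S}(\mu_j-KT)|t_j|$, which is
positive for $t\ne0$. Hence $x$ is the unique global minimizer.
\end{proof}

To apply the lemma to $L_n$, set $A=\hat D/\sqrt n$, $x=\sqrt n\,b$ and
$\mu_j=\lambda w_jn^{-\gamma/2}$, so that $\theta=\sqrt n\beta^o$. By A.2,
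\begin{equation}\label{eq:eta}
\eta=O_p(\lambda\sqrt{k/n})\quad\text{if}\quad
\norm{\beta^o-\beta_0}=o_p(1)\ \text{ and }\ \max_{j\in S}w_j=O_p(1).
\end{equation}
When also $\lambda\sqrt{k/n}\to0$, the conclusion of the lemma gives
\eqref{eq:O}, the signs on $S$ being correct by A.2. Throughout, write
$r=Y-\hat D\beta_0=\varepsilon-\Delta\beta_0$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By \eqref{eq:F1} and B.2(b), $\norm\Delta=o_p(\sqrt n)$, so $A$ is well
conditioned w.h.p. Put $\chi=\sqrt{pks}$, so that $1\le\chi=o(\sqrt n)$. Since
$\E\norm{D'\varepsilon}^2\le C\sigma_n^2np$, $\E\norm\varepsilon^2\le
n\sigma_n^2$ and $\norm{\beta_0}\le C\sqrt k$,
\begin{equation}\label{eq:score}
\norm{A'r}\le\frac{\norm{D'\varepsilon}}{\sqrt n}
+\frac{\norm\Delta\norm\varepsilon}{\sqrt n}+\norm A\norm{\Delta\beta_0}
=O_p(\chi).
\end{equation}
Therefore $\norm{\theta-\sqrt n\beta_0}=\norm{(A_S'A_S)^{-1}A_S'r}=O_p(\chi)$.
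So $\beta^o$ is consistent and \eqref{eq:eta} applies. Also
$g\le\norm{A'r-A'A(\theta-\sqrt n\beta_0)}=O_p(\chi)$, whence $T=O_p(\chi)$.
Condition B.2(c) says exactly that $\mu_j/\chi^{2-\gamma}\to\infty$, so
Lemma~\ref{lem:main}(a) applies w.h.p.
\end{proof}

This proves the main theorem. The next lemma shows that under A.3 an instrument
serves only boundedly many relevant covariates. It is not needed for screening
or for the pooled estimator.

\begin{lemma}\label{lem:overlap}
Assume A.3, A.4 and $\norm{D_S}^2\le Cn$. Then $|U_j|\le C\norm{d_j}^2/n$ for
every $j$, and
\[
\sum_{j\in S}\norm{P_jx}^2\le C\norm x^2\quad(x\in\mathbb R^n),\qquad
\norm{\Delta_S}_F+\norm{\Delta\beta_0}=O_p(\sqrt k).
\]
\end{lemma}

\begin{proof}
By A.3, $\norm{d_j}^2\ge cn|U_j|$. In particular $|U_j|\le\bar s$ for $j\in S$,
with $\bar s$ a fixed integer. Let $N_t$ be the largest number of indices
$j\in S$ whose sets $U_j$ contain a common set of $t$ instruments. Then
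$N_{\bar s+1}=0$. For $t\ge1$ with $N_t>0$, take such a set $Q$ and the
corresponding $N_t$ indices $J$, and write
\[
D_J=Z_QB_1+Z_{U\setminus Q}B_2,
\]
where $B_1,B_2$ are blocks of $\alpha$. All entries of $B_1$ are nonzero, so
$\norm{Z_QB_1}\ge c\sqrt n\norm{B_1}\ge c\sqrt{nN_t}$. The matrix $B_2$ has at
most $\bar s$ nonzero entries per column and $N_{t+1}$ per row, so
$\norm{B_2}\le C\sqrt{\bar sN_{t+1}}$. Hence
$\sqrt{N_t}\le C(1+\sqrt{N_{t+1}})$, and downward induction gives $N_1\le C$. It
follows that
\[
\sum_{j\in S}\norm{P_jx}^2\le\frac Cn\sum_{j\in S}\norm{Z_{U_j}'x}^2
\le\frac{CN_1}n\norm{Z_U'x}^2\le C\norm x^2 .
\]
Next, $\norm{\Delta_S}_F^2=O_p(k)$ as in \eqref{eq:F1}. Finally, w.h.p.\
$\Delta_j=P_j\Delta_j$ for all $j$, and then for all $x$
\[
x'\Delta\beta_0=\sum_{j\in S}\beta_{0j}(P_jx)'\Delta_j
\le C\norm x\norm{\Delta_S}_F .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:law}}]
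In case (i), Lemma~\ref{lem:overlap} gives $q=O(k)$,
$\norm{\Delta_S}=O_p(\sqrt k)$ and
$\norm{Pr}\le\norm{P\varepsilon}+\norm{\Delta\beta_0}=O_p(\sigma_n\sqrt k)$. In
case (ii), $\Delta_S=PV_S$ and $Pr=Pu$, with norms $O_p(\sqrt{kq})$ and
$O_p(\sqrt q)$. In both cases, w.h.p.\ $\hat D_S/\sqrt n$ is well conditioned
and its columns lie in the range of $P$. Thus
\begin{equation}\label{eq:cons}
\norm{\beta_S^o-\beta_{0S}}=\norm{\hat D_S^+Pr}=O_p(\norm{Pr}/\sqrt n)=o_p(1).
\end{equation}
The map $M\mapsto M^+$ is Lipschitz on well conditioned matrices, because
$M^+-N^+=(M'M)^{-1}[(M-N)'+(N'N-M'M)N^+]$. Hence
\begin{equation}\label{eq:exp}
\sqrt n\,\norm{\beta_S^o-\beta_{0S}-D_S^+r}
=\sqrt n\,\norm{(\hat D_S^+-D_S^+)Pr}
=O_p\bigl(\norm{\Delta_S}\norm{Pr}/\sqrt n\bigr).
\end{equation}
This is $o_p(\sigma_n)$ in (i) and $o_p(1)$ in (ii). Moreover
$\sqrt n\,\delta'D_S^+r=a'r$, and $\norm a^2=\delta'\Sigma^{-1}\delta\in[c,C]$.
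In (i), $a'r=W+o_p(1)$ by A.4(b). In (ii), $a'r=a'Pr=a'u$. This proves both
expansions.

It remains to check Lindeberg's condition. In (ii) it follows from
$\max_i|a_i|\to0$ and uniform integrability. In (i), $W$ is the sum of the
independent variables $a_i\varepsilon_i-\zeta_i$, where
$\zeta_i=\sum_{j\in S}\beta_{0j}(P_ja)_iv_{ij}$. Since the instruments and the
sizes $|U_j|$, $j\in S$, are bounded, $D_S$ has bounded entries and
$(P_j)_{ii}\le C/n$. With Lemma~\ref{lem:overlap}, this gives, for some
$L=C\sqrt{k/n}$,
\[
|a_i|\le L,\qquad
\sum_{j\in S}|\beta_{0j}(P_ja)_i|\le\frac C{\sqrt n}\sum_{j\in S}\norm{P_ja}\le L .
\]
Let $\phi_t(x)=(|x|-t)_+^2$. An array $\xi_i$ satisfies
$\sum_i\E[\xi_i^2\mathbf 1\{|\xi_i|>t\}]\to0$ for all $t>0$ if and only if
$\sum_i\E\phi_t(\xi_i)\to0$ for all $t>0$. By convexity, this property is
preserved by sums and bounded multiples. It holds for
$a_i\varepsilon_i/\sigma_n$ by uniform integrability. It holds for $\zeta_i$ by
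Jensen's inequality and B.3:
\[
\sum_i\E\phi_t(\zeta_i)\le n\max_{j\in S}\E\phi_t(Lv_{1j})
\le Ck\max_{j\in S}\E[v_{1j}^2\mathbf 1\{|v_{1j}|>t/L\}]\to0 .
\]
As $\Var W\ge c\sigma_n^2\ge c$, it holds for the summands of
$W/\sqrt{\Var W}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:rate}}]
As before, $A$ is well conditioned w.h.p. By B.1 and Lemma~\ref{lem:overlap},
$s\le C$ and $\norm{\Delta\beta_0}=O_p(\sqrt k)$. So the three terms in
\eqref{eq:score} are $O_p(\sigma_n\sqrt p)$. Put
$h=\sqrt n(\hat\beta-\beta_0)$. In $L_n(\hat\beta)\le L_n(\beta_0)$, drop the
penalty off $S$ and use \eqref{eq:chord} with $\sqrt n\beta_0$ in place of
$\theta$. This gives $c\norm h^2\le(\norm{A'r}+C\lambda\sqrt{k/n})\norm h$.
\end{proof}

The remaining proofs use two standard facts. First, the squared sub-Gaussian
norm of a sum of independent centered variables is at most $C$ times the sum of
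their squared norms \citep[Proposition 2.6.1]{Ver}. Second, by the union bound,
the maximum of $N$ variables with tails at most $Ce^{-cx^\omega}$ is
$O_p((\log2N)^{1/\omega})$. The norm $\norm{P_jv_j}$ is at most twice the
maximum of $x'v_j$ over a $\frac12$-net of the unit sphere in the range of
$P_j$, and there is such a net with at most $5^s$ points. So A.4 and C.1 give,
for any nonrandom nonempty set $J$,
\begin{equation}\label{eq:max}
\max_{j\in J}\norm{\Delta_j}^2=O_p(s+\log|J|).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:screen}}]
The condition $\lambda/n\to0$ means $\tau=o(\sqrt n)$. Thus
$\max_j\norm{\Delta_j}=o_p(\sqrt n)$, and w.h.p.\ all $\norm{A_j}^2$ lie in a
fixed interval $[\kappa,K]$. On this event apply Lemma~\ref{lem:main}(a) to the
single column $A_j$, with $\mu=\tau^{2-\gamma}$. Taking the empty set as support
shows that $x=0$ if $|A_j'Y|<c\tau$. Taking $\{j\}$ as support, so that
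$\theta=A_j'Y/\norm{A_j}^2$, shows that
$|x-\theta|\le4\tau^{2-\gamma}|\theta|^{\gamma-1}/\kappa<|\theta|$ if
$|A_j'Y|>C\tau$. Hence
\begin{equation}\label{eq:threshold}
j\text{ is dropped if }|A_j'Y|<c\tau,\qquad j\text{ is kept if }|A_j'Y|>C\tau .
\end{equation}
(\citet{KF} compute the exact threshold.) Now $\varepsilon_1$ has sub-Gaussian
norm $O(\sqrt k)$ and $\norm Y=O_p(\nu\sqrt n)$. So, uniformly in $j$,
\[
A_j'Y-\frac{d_j'D\beta_0}{\sqrt n}
=\frac{d_j'\varepsilon+\Delta_j'Y}{\sqrt n}
=O_p\bigl(\nu\sqrt{s+\log p}\bigr)=o_p(\tau).
\]
By C.2, $|d_j'D\beta_0|/\sqrt n$ is $O(k)=o(\tau)$ off $S$ and at least
$c\sqrt n\gg\tau$ on $S$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:refit}}]
W.h.p.\ the kept set is $S$, and in case (ii) the pooled instrument set is $U$.
By C.4, $k=o(\tau)=o(\sqrt n)$. As in the proof of Theorem~\ref{thm:law}, $A_S$
is well conditioned w.h.p.\ and \eqref{eq:cons} holds. Apply
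Lemma~\ref{lem:main}(a) and \eqref{eq:eta} to $A_S$, with $\lambda^*$ in place
of $\lambda$. There are no columns outside $S$ to check.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:al}}]
Put $\ell=(\log m)^{1/\omega}$. By D.1, $\sigma_n\le C$. By D.3 and
Lemma~\ref{lem:overlap}, $s\le C$ and $\norm{\Delta_S}=o_p(\sqrt n)$. By
\eqref{eq:max}, $\max_{j\notin S}\norm{\Delta_j}=O_p(\sqrt{\log m})$, which is
both $O_p(\ell)$ and $o_p(\sqrt n)$. So the design condition of
Lemma~\ref{lem:main}(b) holds w.h.p., and \eqref{eq:eta} applies by
\eqref{eq:cons}. By D.2, $\max_{j\notin S}1/\mu_j=O_p(\sqrt n/(\lambda\rho_n))$.
In view of D.4, the remaining condition $\mu_j>KT$ holds w.h.p.\ once
$g=O_p(\ell)$.

Put $H=D_SD_S^+$ and $r^o=\varepsilon-\sum_{l\in S}\beta_{0l}P_lv_l$. We have
$e=r-(D_S+\Delta_S)(\beta_S^o-\beta_{0S})$. By \eqref{eq:cons}, the term with
$\Delta_S$ has norm $O_p(k/\sqrt n)$. So \eqref{eq:exp} and A.4(b) give
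$\norm{e-(I-H)r^o}=o_p(1)$. Also $\norm e\le\norm r=O_p(\sqrt n)$, so
$\max_{j\notin S}|\Delta_j'e|/\sqrt n=O_p(\ell)$. The vectors
$f_j=(I-H)d_j/\sqrt n$ are nonrandom with bounded norms, and
\[
g\le\max_{j\notin S}|f_j'\varepsilon|
+\max_{j\notin S}\Bigl|\sum_{l\in S}\beta_{0l}(P_lf_j)'v_l\Bigr|+O_p(\ell).
\]
Sum over the independent rows of $V$. By C.1 and Lemma~\ref{lem:overlap}, each
variable in the second maximum has squared sub-Gaussian norm at most
$C\sum_{l\in S}\norm{P_lf_j}^2\le C$. That maximum is therefore $O_p(\ell)$.

For the first maximum (compare \citealp[Lemma 1]{HMZ}), D.1 gives
$\log\E e^{t\varepsilon_1}\le C(t^2+|t|^{\omega/(\omega-1)})$ for all $t$ if
$\omega>1$, and $\log\E e^{t\varepsilon_1}\le Ct^2$ for $|t|\le c$ if
$\omega=1$. The exponents are at least $2$, so $f_j'\varepsilon$ satisfies a
bound of the same form. Chernoff's inequality gives
$\Pr(|f_j'\varepsilon|>x)\le Ce^{-cx^\omega}$, and the first maximum is
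$O_p(\ell)$ too.
\end{proof}

\end{document}
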